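# The Sparsity Gap of the Sparse Support Vector Machine with Unbalanced Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how few features an $\ell_1$-penalized support vector machine (SVM) can select, short of selecting none. When the classes have different sizes, many features enter together at the largest useful penalty, and no other penalty gives an appreciably shorter list. The reason is that the SVM path approximates a LASSO path with its initial part removed. For Gaussian noise with $m$ observations and $n$ features, we locate the imbalance at which this gap opens, find the limit law there, and compute the size of the gap beyond it. Labels drawn by a fair coin already force of order $\log m\log n$ features. At a fixed unequal class ratio with $n\gg m$, the smallest model has asymptotically as many features as the majority class has observations. A sparse signal closes the gap only above a sharp threshold, which can be far above the level of statistical significance. A polynomial lower bound extends to sub-Gaussian data and arbitrary penalties.

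## 1. Introduction

An $\ell_1$ penalty is often used to obtain a model short enough to read. Given points $z_i\in\mathbb R^n$ and labels $y_i\in\{-1,1\}$, $i=1,\dots,m$, the sparse SVM (Bradley and Mangasarian, 1998; Zhu et al., 2003) is

$$\mathcal P(\lambda):\quad \phi(\lambda):=\min_{w,v}\ \sum_{i=1}^m\big(1-y_i(z_i^Tw+v)\big)_++\lambda\|w\|_1. \tag{1}$$

Let $1\le m_+\le m_-$ be the class sizes and $d:=m_--m_+$ the imbalance.

El Ghaoui, Viallon and Rabbani (2010) developed safe feature elimination (SAFE) with very short models in mind. Such models are sought near $\lambda_{\max}$, the penalty above which $w=0$ is optimal. For the LASSO and logistic regression they have explicit formulas for this value. For the SVM they use an upper bound $\overline\lambda_{\max}$, and note that it is exact when $d=0$. This leads us to ask what happens at $\lambda_{\max}$ when $d>0$, and whether the short models exist at all. We therefore study

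$$s^\star:=\min\{\|w\|_0:\ w\ne0,\ (w,v)\text{ solves }\mathcal P(\lambda)\text{ for some }v\text{ and some }\lambda>0\}.$$

For the LASSO with generic data, the corresponding number is one. For the SVM on standard Gaussian features independent of the labels, with $m\le n\le m^{O(1)}$, we prove that, in probability,

$$s^\star\sim\begin{cases}1,& d\ll\sqrt{m/(\log m\log n)},\\[2pt] \dfrac{2d^2}{m}\log\dfrac md\,\log\dfrac{nm}{d^2},&\sqrt{m/(\log m\log n)}\ll d\le m/\log^4n,\\[6pt] m_-,& m_+/m_-\to\pi\in(0,1),\ n/m\to\infty.\end{cases}$$

At the boundary between the first two cases, $s^\star$ converges to an explicit renewal count. The lower bounds hold simultaneously for all $\lambda$, so they apply to any method of tuning.

Imbalance is known to complicate the start of the SVM path, which then requires a separate optimization (Zhu et al., 2003; Hastie et al., 2004). It can also make $w=0$ optimal for every penalty (Rifkin et al., 1999), and Chang et al. (2026) study a related population condition for consistency. For the $\ell_2$ penalty, Carmichael and Marron (2017) identify the initial direction as a cropped difference of means. These are the closest results we know, and they do not determine the size of the smallest nonzero support. Stojanovic et al. (2022) show that the prediction error of the hard-margin $\ell_1$ classifier fails to adapt to sparsity, which concerns the other end of the path. Gaynanova et al. (2017) found unattainable sparsity levels in nonconvex penalized eigenvalue problems. The gap studied here occurs in a linear program and comes from the loss.

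Section 2 relates the SVM to a truncated LASSO path and computes the gap under moderate imbalance. Section 3 draws consequences for feature selection and SAFE. Section 4 treats general distributions and penalties, and then fixed class ratios. The longer calculations are in the appendices.

**Notation.** We write $L:=\log n$, and $\|w\|_0$ for the number of nonzero entries of $w$. The matrix $X$ has rows $y_iz_i^T$ and columns $x_k$. The matrices $Z_\pm$ hold the points of each class, whose sample means are $\bar z_\pm$. We set

$$\sigma^2:=1/m_++1/m_-,\qquad h:=(\bar z_+-\bar z_-)/\sigma,$$

so $h$ is the vector of two-sample scores. The letter $g$ denotes a standard Gaussian vector, and $c,C$ denote positive constants that may change between lines. Limits are taken as $m\to\infty$, and "with high probability" means with probability tending to one. A *solution* always means a nonzero optimal $w$ for some $\lambda>0$.

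## 2. The sparsity gap for Gaussian data

### 2.1 Dual problem and optimality conditions

This subsection applies to arbitrary data. The dual of (1) is

$$\phi(\lambda)=\max_\theta\ \mathbf 1^T\theta\ :\quad 0\le\theta\le\mathbf 1,\quad y^T\theta=0,\quad\|X^T\theta\|_\infty\le\lambda .$$

For $0<t\le m_+$, let $\Theta_t$ be the set of $\theta\in[0,1]^m$ whose entries sum to $t$ on each class. For $x\in\mathbb R^p$ with mean $\bar x$, and $0<t\le p$, let

$$A_t(x):=\max\{\theta^Tx/t:\ 0\le\theta\le\mathbf 1,\ \mathbf 1^T\theta=t\}-\bar x .$$

At integer $t$, this is the average of the $t$ largest entries minus the overall average. It is nonnegative and nonincreasing in $t$, and $tA_t(x)$ is affine between consecutive integers. Minimizing over each class separately gives

$$J_t(u):=\min_{\theta\in\Theta_t}\frac{\theta^TXu}{t\sigma}=h^Tu-R_t(u),\qquad R_t(u):=\frac{A_t(-Z_+u)+A_t(Z_-u)}{\sigma}. \tag{2}$$

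This is the reduced convex hull description of the SVM (Bennett and Bredensteiner, 2000; Crisp and Burges, 2000). The same sums of largest entries underlie the SAFE-SVM test.

Let $w$ be a solution and $\theta$ a dual optimal point. Then $\theta\in\Theta_t$ with $t=\phi(\lambda)/2>0$. By complementary slackness, $\theta^TXw=\lambda\|w\|_1$, and $\theta$ maximizes $\sum_i\theta_i(1-y_i(z_i^Tw+v))$ over $[0,1]^m$. In particular it minimizes $\theta^TXw$ over $\Theta_t$. With $\Lambda:=\lambda/(t\sigma)$ and $\xi:=X^T\theta/(t\sigma)$, we obtain

$$J_t(w)=\Lambda\|w\|_1,\qquad J_t(u)\le\xi^Tu\le\Lambda\|u\|_1\ \text{ for all }u,\qquad |\xi_k|=\Lambda\ \text{ if }w_k\neq0. \tag{3}$$

We call $(t,\Lambda)$ the *parameters* of the solution.

**The first solution.** By the minimax theorem,

$$\lambda_{\max}=\min_{\theta\in\Theta_{m_+}}\|X^T\theta\|_\infty=m_+\sigma\Lambda_0,\qquad\Lambda_0:=\max_{\|u\|_1\le1}J_{m_+}(u). \tag{4}$$

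Suppose $\Lambda_0>0$. Let $u$ be a maximizer, and let $q$ be the $m_+$-th largest entry of $Z_-u$. For small $\epsilon>0$, the point $(w,v)=(\epsilon u,-1-\epsilon q)$ has hinge loss

$$\sum_{y_i=1}\big(2-\epsilon(z_i^Tu-q)\big)+\epsilon\sum_{y_i=-1}(z_i^Tu-q)_+=2m_+-\epsilon\lambda_{\max}.$$

It therefore attains the dual value $2m_+$ of $\mathcal P(\lambda_{\max})$. We call such a $w$ a *first solution*. Its parameters are $(m_+,\Lambda_0)$.

### 2.2 Basic idea

If $d=0$, then $R_{m_+}=0$. Problem (4) maximizes a linear function over the $\ell_1$ ball, and one feature suffices.

If $d>0$, the term $R_{m_+}(u)$ charges for the spread of the scores $z_i^Tu$ in the majority class. For independent Gaussian features it is close to $r\|u\|_2$, for a number $r$ depending only on the class sizes. At a fixed $\ell_1$ norm, this charge is reduced by using more features. Since it is homogeneous of degree one, its relative effect persists as $w\to0$.

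### 2.3 Approximating $R_t$

For the rest of Section 2, the labels are fixed, $n\ge m\ge3$, and the $z_i\sim N(\mu_{y_i},\Sigma)$ are independent. We assume $\Sigma\succ0$ and $\Sigma_{kk}\le1$, and write $\|u\|_\Sigma^2=u^T\Sigma u$. Then $h\sim N(\nu,\Sigma)$ with $\nu:=(\mu_+-\mu_-)/\sigma$.

Put $a(t,p):=\mathbb EA_t(g)$ for $g\in\mathbb R^p$, and

$$r_t:=\frac{a(t,m_+)+a(t,m_-)}\sigma\ \ge\ r:=r_{m_+}=\frac{a(m_+,m_-)}{\sigma}.$$

By symmetry, $k\,a(k,p)=(p-k)\,a(p-k,p)$ for integers $1\le k<p$. Also, $a(k,p)\sim\sqrt{2\log(p/k)}$ when $p/k\to\infty$. The upper estimate is Jensen's inequality for the exponential, and the lower one follows by counting entries above $(1-\epsilon)\sqrt{2\log(p/k)}$. Hence

$$r^2\sim\frac{2d^2}{m}\log\frac md\qquad\text{when }1\le d=o(m). \tag{5}$$

We use an inequality of Schechtman (2006), in the form of Vershynin (2018, Theorem 11.1.5), combined with Gaussian concentration. Let $G$ have independent standard Gaussian entries. Let $f$ be positively homogeneous and subadditive, with $f(x)\le b\|x\|_2$, and let $T$ lie in the Euclidean unit ball. Then, with probability at least $1-e^{-\eta^2/2}$,

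$$\sup_{u\in T}\big|f(Gu)-\|u\|_2\,\mathbb Ef(g)\big|\le b\Big(C\,\mathbb E\sup_{u\in T}|g^Tu|+\eta\Big). \tag{6}$$

In the definition of $A_t$ we have $\|\theta/t-\mathbf 1/p\|_2^2\le1/t-1/p$. So $f_t(x_+,x_-):=(A_t(-x_+)+A_t(x_-))/\sigma$ satisfies the hypothesis with

$$b_t^2=\frac2{t\sigma^2}-1=\frac{m_+}{t}\Big(1+\frac dm\Big)-1 .$$

The function $f_t$ is unchanged by adding a constant within a class, so the means $\mu_\pm$ play no role. Apply (6) with $T=\Sigma^{1/2}\{\|u\|_1\le1\}$ and $\eta=2\sqrt L$, for $t=1,\dots,m_+$. With probability at least $1-1/n$,

$$\big|R_t(u)-r_t\|u\|_\Sigma\big|\le\delta_t\|u\|_1\quad\text{for all }u\text{ and all }t\in(0,m_+],\qquad\delta_t:=Cb_t\sqrt L. \tag{7}$$

Non-integer $t$ are covered because $t(R_t(u)-r_t\|u\|_\Sigma)$ is affine between integers, while $tb_t$ is concave. Note that $\delta_{m_+}=C\sqrt{dL/m}$.

For a solution $w$ with parameters $(t,\Lambda)$, relations (3) and (7) give

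$$h^Tu-(\Lambda+\delta_t)\|u\|_1\le r_t\|u\|_\Sigma\quad\text{for all }u, \tag{8}$$

$$h^Tw-(\Lambda-\delta_t)\|w\|_1\ge r_t\|w\|_\Sigma. \tag{9}$$

### 2.4 Truncation theorem

Let $u(\ell)$ minimize the LASSO objective $Q_\ell(u):=\frac12\|u\|_\Sigma^2-h^Tu+\ell\|u\|_1$. This path starts at the origin and moves away from it continuously.

Take $\ell=\Lambda+\delta_t$. By (8), $Q_\ell(u)\ge\frac12\|u\|_\Sigma^2-r_t\|u\|_\Sigma\ge-r_t^2/2$ for all $u$. By (9), the vector $\tilde w:=r_tw/\|w\|_\Sigma$ satisfies $Q_\ell(\tilde w)\le-r_t^2/2+2\delta_t\|\tilde w\|_1$. Strong convexity gives $Q_\ell(\tilde w)-\min Q_\ell\ge\frac12\|\tilde w-u(\ell)\|_\Sigma^2$. We have proved the following.

**Theorem (Truncation).** *With probability at least $1-1/n$, every solution of (1), rescaled so that $\|\tilde w\|_\Sigma=r_t\ge r$, satisfies*

$$\|\tilde w-u(\Lambda+\delta_t)\|_\Sigma^2\le4\delta_t\|\tilde w\|_1 .\qquad\blacksquare$$

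Up to this error, the SVM uses only the part of the LASSO path outside the ball of radius $r$.

The same conclusion holds for the LASSO with intercept that regresses $y$ on the same data. Let $Z$ have rows $z_i^T$, let $P$ be the projection removing the two class means, and put $\kappa:=\mathbb E\|Pg\|_2$ and $\hat\Sigma:=Z^TPZ/\kappa^2$. By (6), $|\|u\|_{\hat\Sigma}-\|u\|_\Sigma|\le C\sqrt L\|u\|_1/\kappa$ for all $u$, except with probability $n^{-2}$. Since $f_t(g)=f_t(Pg)$, we have $r_t\le b_t\kappa$. Thus (7) holds for $\hat\Sigma$ with a larger $C$, and so does the theorem for solutions with $\|w\|_{\hat\Sigma}>0$.

The centered regression has Gram matrix $\kappa^2\hat\Sigma+hh^T$ and correlation vector $2h/\sigma$. If $u$ minimizes $Q_\ell$ with $\hat\Sigma$ in place of $\Sigma$, then $2u/(\sigma(\kappa^2+h^Tu))$ satisfies the optimality conditions of that regression at a rescaled penalty. This last step is the familiar link between least squares and discriminant analysis (see Mai et al., 2012).

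### 2.5 Smallest-model theorem

When $\Sigma=I$, the LASSO path soft-thresholds $h$. It leaves the ball of radius $r$ at the level $\ell_0$ determined by

$$\sum_k(|h_k|-\ell_0)_+^2=r^2 .$$

Closeness in norm does not by itself control supports. Appendix A supplies the required counting inequalities, and Appendix B evaluates them to give the following result.

**Theorem (Smallest model).** *Let $\Sigma=I$, $n\ge m$ and $\log n=O(\log m)$. In (a) and (b), assume also $d\le m/L^4$.*

*(a) Suppose $\nu=0$ and $r\sqrt{2L}\to\tau\in[0,\infty)$. Then $s^\star$ converges in distribution to*

$$\min\{k\ge1:\ E_1^2+\dots+E_k^2\ge\tau^2\},$$

*where the $E_j$ are independent standard exponential variables. In particular, $\mathbb P(s^\star=1)\to e^{-\tau}$.*

*(b) Suppose $\|\nu\|_2/r\to\beta<1$. Suppose also that either $\nu=0$ and $r^2L\to\infty$, or $\|\nu\|_0=O(1)$ and $r^2/L\to\infty$. Then*

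$$\frac{s^\star}{r^2\log(n/r^2)}\to1-\beta^2\quad\text{in probability}.$$

*(c) Let $d$ be arbitrary, with $r^2/L\to\infty$, $\|\nu\|_0=O(1)$ and $\|\nu\|_2/r\to\beta$. If $\beta<1$, then $s^\star\ge c(1-\beta)^2r^2/L$ with high probability. If $\beta>1$, then with high probability a first solution exists and is supported within the support of $\nu$.* ∎

With (5), parts (a) and (b) give the first two cases displayed in the introduction.

## 3. Using the gap

### 3.1 Short lists of features

Suppose the labels are independent fair coin flips and the features are independent standard Gaussians, with $n$ as in the last theorem. Then $d^2/m$ converges in law to $\chi_1^2$. Conditioning on the labels and applying (b) gives

$$\frac{s^\star}{\log m\,\log n}\ \Longrightarrow\ \chi_1^2 .$$

Sampling fluctuation in the class sizes is thus enough to remove all models of bounded size.

With signal, the threshold in (c) is $\|\mu_+-\mu_-\|_2=a(m_+,m_-)$. At class ratio $1:10$ this tends to the mean of the upper Gaussian decile, about $1.755$. Consider a single informative feature whose mean shifts by $1.7$ standard deviations. Its score is of order $\sqrt m$, and the LASSO selects it first and alone. Every SVM solution nevertheless has at least $cm/\log n$ features.

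Weighting the losses of the two classes by $1/m_\pm$ removes the gap. The set replacing $\Theta_{m_+}$ is then a single point, so (4) is linear again.

### 3.2 Safe feature elimination

A safe rule must keep at least $s^\star$ features whenever $\lambda\le\lambda_{\max}$. The memory-limited algorithm of El Ghaoui et al. (2010) solves the LASSO through reduced problems with at most $M$ features each. Its SVM analogue cannot reach a nonzero solution if $M<s^\star$, whichever safe test it uses.

We can also evaluate their bound $\overline\lambda_{\max}=\max_{\theta\in\Theta_{m_+}}\|X^T\theta\|_\infty$. Take $\Sigma=I$ and $\nu=0$. Applying (7) to signed coordinate vectors gives

$$\Big|\max_{\theta\in\Theta_{m_+}}\frac{|\theta^Tx_k|}{m_+\sigma}-(|h_k|+r)\Big|\le\delta_{m_+}. \tag{10}$$

In cases (a) and (b), the appendices show that $\Lambda_0\sim\sqrt{2\log(n/(1+r^2))}$. Hence, in probability,

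$$\frac{\overline\lambda_{\max}}{\lambda_{\max}}\sim\frac{\sqrt{2L}+r}{\sqrt{2\log(n/(1+r^2))}} .$$

The SAFE-SVM test removes feature $k$ only if $\lambda>|\theta^Tx_k|$ throughout a set containing $\Theta_{m_+}$. Since $\Lambda_0\le\|h\|_\infty$, (10) shows that it removes nothing at any $\lambda\le\lambda_{\max}$ once $r\ge\|h\|_\infty+\delta_{m_+}$. This holds with high probability if $r^2/L\to\infty$.

## 4. The gap for general problems and large imbalance

### 4.1 General distributions and penalties

For $\theta\in\Theta_{m_+}$, the hinge loss of $(w,v)$ is at least $2m_+-\theta^TXw$. It is therefore at least $2m_+-m_+\sigma J_{m_+}(w)$. Any $w$ with $J_{m_+}(w)<0$ thus fits worse than the constant classifier, whose loss is $2m_+$. Appendix C shows that this happens for all approximately sparse $w$.

**Theorem (General gap).** *Let $d\ge1$ and $z_i=\mu_{y_i}+\zeta_i$. Assume the $\zeta_i$ are independent and centered, with identity covariance and $\mathbb Ee^{u^T\zeta_i}\le e^{B^2\|u\|_2^2/2}$ for all $u$. There is $c>0$, depending only on $B$, with the following property. Let $1\le s\le n$ be an integer, and suppose*

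$$\|\mu_+-\mu_-\|_2\le c\,\frac dm,\qquad s\log\frac{en}s\le c\,m_+\frac{d^2}{m^2}.$$

*Then, with probability at least $1-6e^{-cm_+d^2/m^2}$, every $w\ne0$ with $\|w\|_1\le\sqrt s\|w\|_2$ has $J_{m_+}(w)<0$. In particular, for any penalty minimized at $w=0$, every nonzero global minimizer of the penalized hinge loss has more than $s$ features.* ∎

This includes the elastic net, concave penalties and best subset selection. It assumes no relation between $m$ and $n$.

### 4.2 Saturation theorem

For arbitrary data with $\Lambda_0>0$,

$$s^\star\le m_-. \tag{11}$$

Indeed, $J_{m_+}(u)$ depends only on the $m_-$ numbers $(z_i-\bar z_+)^Tu$ with $y_i=-1$. Given a maximizer in (4), minimize the $\ell_1$ norm while keeping these numbers fixed. A basic solution of this linear program is again a maximizer, and has at most $m_-$ nonzero entries. For Gaussian data with $n\ge m$, the matrix $X$ almost surely has full row rank, so $\Lambda_0>0$.

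At a fixed class ratio, (11) is asymptotically attained. Appendix D shows that every solution places almost the whole majority class exactly on the margin, an extreme form of the data piling described by Marron et al. (2007). Each such point costs one feature.

**Theorem (Saturation).** *Let $z_i\sim N(\mu_{y_i},I)$ be independent. Suppose $m_+/m_-\to\pi\in(0,1)$, $n/m\to\infty$, $\log n=O(\log m)$ and $\|\mu_+-\mu_-\|_2\to0$. Then $s^\star/m_-\to1$ in probability.* ∎

Our sharp results leave out the range $m/L^4<d=o(m)$. There, for Gaussian noise, the general theorem and (11) give $cd^2/(mL)\le s^\star\le L^8d^2/m$ with high probability, which determines $s^\star$ only up to logarithmic factors. The limits involve logarithms and may be approached slowly. We have not tested them numerically.

## Appendix A. Counting active features

Let $\Sigma=I$ and assume (7). Let $H_1\ge\dots\ge H_n$ be the ordered values of $|h_k|$, and put

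$$F_s(x):=\sum_{j\le s}(H_j-x)_+^2,\qquad F:=F_n.$$

Suppose $0<r<\|h\|_2$. Define $\ell_0>0$ by $F(\ell_0)=r^2$, and let $N:=\#\{j:H_j>\ell_0\}$.

**Lemma.** *Fix $t_1\in(0,m_+]$ and put $\delta:=\delta_{t_1}$. If some solution with $t\ge t_1$ has at most $s$ features, then*

$$\sum_{j>s}(H_j-\ell_0)_+^2\le4\delta r\sqrt s+4\delta^2s. \tag{12}$$

*If $\ell_0>\delta$, then a first solution $w$ exists, $|\Lambda_0-\ell_0|\le\delta$, and*

$$\sum_{k:\,w_k\ne0}(\ell_0-2\delta-|h_k|)_+^2\le4\delta r\sqrt N. \tag{13}$$

*Proof.* Since $\delta_t\le\delta$ for $t\ge t_1$, (8) and (9) hold with $\delta$ in place of $\delta_t$. In (8), take $u_k=\operatorname{sign}(h_k)(|h_k|-\Lambda-\delta)_+$. In (9), apply Cauchy–Schwarz on the support of $w$. This yields

$$F(\Lambda+\delta)\le r_t^2\le F_s(\Lambda-\delta). \tag{14}$$

To prove (12), we may assume $s<n$ and $\ell_0<H_{s+1}$. For $x\le H_{s+1}$, the function

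$$\Psi(x):=F(x)-F_s(x-2\delta)=\sum_{j>s}(H_j-x)_+^2-4\delta\sum_{j\le s}(H_j-x)-4\delta^2s$$

is convex, and $\Psi(H_{s+1})\le0$. Let $x_0:=\min(\ell_0,\Lambda+\delta)$. By (14) and $r\le r_t$, we have $F(x_0)\le r_t^2\le F_s(x_0-2\delta)$, that is, $\Psi(x_0)\le0$. Since $x_0\le\ell_0<H_{s+1}$, convexity gives $\Psi(\ell_0)\le0$. Together with $\sum_{j\le s}(H_j-\ell_0)\le r\sqrt s$, this proves (12).

Now suppose $\ell_0>\delta$, and let $u$ be $h$ soft-thresholded at $\ell_0$. Then $\|u\|_2=r$, and (7) gives $J_{m_+}(u)\ge(\ell_0-\delta)\|u\|_1>0$. So a first solution exists, and (14) with $r_t=r$ gives $|\Lambda_0-\ell_0|\le\delta$.

By (3) and (7), $(h-\xi)^Tu\le r\|u\|_2+\delta\|u\|_1$ for every $u$. The right side is the support function of a sum of two balls. Hence $h-\xi=p+e$ with $\|p\|_2\le r$ and $\|e\|_\infty\le\delta$.

If $|h_k|>\ell_0$, then $|\xi_k|\le\Lambda_0$ gives

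$$p_k^2\ge(|h_k|-\ell_0-2\delta)_+^2\ge(|h_k|-\ell_0)^2-4\delta(|h_k|-\ell_0).$$

These $N$ coordinates therefore contribute at least $r^2-4\delta r\sqrt N$ to $\|p\|_2^2$. The others contribute at most $4\delta r\sqrt N$. Finally, if $w_k\ne0$, then $|\xi_k|=\Lambda_0$, so $|p_k|\ge\ell_0-2\delta-|h_k|$. This proves (13). ∎

We also need a cruder bound for small $t$. With probability at least $1-2/n$, we have $\|h-\nu\|_\infty\le2\sqrt L$. A solution with $t\le t_1$ has $J_{t_1}(w)\ge J_t(w)>0$. By (7),

$$r_{t_1}\|w\|_2\le\|\nu\|_2\|w\|_2+(2\sqrt L+\delta_{t_1})\|w\|_1.$$

Since $\|w\|_1^2\le\|w\|_0\|w\|_2^2$,

$$\|w\|_0\ge\frac{(r_{t_1}-\|\nu\|_2)_+^2}{(2\sqrt L+\delta_{t_1})^2}. \tag{15}$$

## Appendix B. Proof of the smallest-model theorem

All random inequalities in this appendix hold with high probability.

### B.1 Removing small values of $t$

For (a) and (b), take $K:=\lceil mL^{-9/4}\rceil$ and $t_1:=m_+-K$. Then $b_{t_1}^2=O(L^{-9/4})$, so $\delta:=\delta_{t_1}$ satisfies $\delta\sqrt L\to0$. Moreover,

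$$r_{t_1}\ge\frac{K\,a(K,m_+)}{t_1\sigma}\ge c\sqrt m\,L^{-9/4},\qquad r^2=O(mL^{-8}\log L),\qquad\|\nu\|_2=O(r).$$

By (15), every solution with $t\le t_1$ has at least $cmL^{-11/2}$ features. This is of larger order than $1+r^2L$, and so exceeds the sizes claimed in (a) and (b). It remains to apply the lemma to solutions with $t\ge t_1$.

### B.2 Part (a)

If $d=0$, then $s^\star=1$ almost surely, so assume $r>0$. The lemma applies, since $\|h\|_2>r$ and $\ell_0\ge H_1-r\to\infty$.

We use the classical Poisson limit for Gaussian extremes (Leadbetter et al., 1983, Chapters 1–2). For fixed $k$,

$$\big(\sqrt{2L}\,(H_j-H_{k+1})\big)_{j\le k}\Longrightarrow\big(\log(\Gamma_{k+1}/\Gamma_j)\big)_{j\le k},$$

where the $\Gamma_j$ are the points of a unit-rate Poisson process on $(0,\infty)$. The ratios $\Gamma_j/\Gamma_{k+1}$ are uniform order statistics. The limit is therefore the ordered version of $(E_1,\dots,E_k)$. Since $N\le k$ exactly when $F(H_{k+1})\ge r^2$,

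$$\mathbb P(N\le k)\to\mathbb P(E_1^2+\dots+E_k^2\ge\tau^2).$$

In particular $N$ is tight. We show that $s^\star=N$.

On $\{N\le k\}$, the number $\sqrt{2L}(H_1-\ell_0)$ is a continuous function of the scaled spacings and of $r\sqrt{2L}$. No sum $E_1^2+\dots+E_j^2$ with $j\ge1$ has an atom at $\tau^2$. Hence $\sqrt L(\ell_0-H_{N+1})$ is bounded away from zero in probability. If $\tau>0$, so is $\sqrt L(H_N-\ell_0)$.

The right side of (13) is $o_P(1/L)$. A first solution therefore uses no feature outside the top $N$, and $s^\star\le N$. If $\tau=0$, then $N=1$ and we are done. If $\tau>0$, the right side of (12) with $s=N-1$ is also $o_P(1/L)$, while its left side is $(H_N-\ell_0)^2$. Thus no solution has fewer than $N$ features.

### B.3 Part (b)

Let $s_0:=(1-\beta^2)r^2\log(n/r^2)$. The assumptions give $s_0\to\infty$, $s_0/n\to0$ and $s_0=O(r^2L)$. Define $q$ by $n\,\mathbb P(|g_1|>q)=s_0$. Then $q\to\infty$ and

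$$q^2\sim2\log(n/r^2)=O(L),\qquad 2s_0/q^2\sim(1-\beta^2)r^2,\qquad\delta q\to0.$$

For fixed real $x$, put $q_x:=q+x/q$. Gaussian tail estimates give

$$n\,\mathbb P(|g_1|>q_x)\sim s_0e^{-x},\qquad n\,\mathbb E(|g_1|-q_x)_+^j\sim j!\,q^{-j}s_0e^{-x}\quad(j=2,4).$$

The signal coordinates, if any, contribute $(\|\nu\|_2+O(\sqrt L))^2=(\beta^2+o(1))r^2$ to $F(q_x)$. Chebyshev's inequality for the other coordinates yields

$$\#\{k:|h_k|>q_x\}=(e^{-x}+o_P(1))\,s_0,\qquad \frac{F(q_x)}{r^2}=\beta^2+(1-\beta^2)e^{-x}+o_P(1).$$

Fix $x>0$, and let constants depend on $x$ and $\beta$. The second relation gives $q_{-x}<\ell_0<q_x$. In particular, the lemma applies and $N=O(s_0)$.

Take $s=\lfloor e^{-3x}s_0\rfloor$ in (12). At least $cs_0$ indices $j>s$ have $H_j>q_{2x}$, and each contributes at least $x^2/q^2$. The left side is thus at least $cr^2$. The right side is $O(\delta\sqrt L\,r^2)=o(r^2)$. Hence $s^\star>e^{-3x}s_0$.

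Conversely, suppose a first solution has more than $e^{3x}s_0$ features. At least $cs_0$ of them have $|h_k|\le q_{-2x}$, and each contributes at least $(x/q-2\delta)^2$ to (13). Again the left side is at least $cr^2$ and the right side is $o(r^2)$, a contradiction. Hence $s^\star\le e^{3x}s_0$. Since $x>0$ is arbitrary, (b) follows.

### B.4 Part (c)

Take $t_1=m_+$, so that $\delta=O(\sqrt L)=o(r)$. If $\beta<1$, the claim is (15).

If $\beta>1$, then

$$r=\sqrt{F(\ell_0)}\ge\|\nu\|_2-\sqrt{\|\nu\|_0}\,(\ell_0+2\sqrt L)$$

gives $\ell_0\ge cr$. Coordinates with $\nu_k=0$ have $|h_k|\le2\sqrt L=o(r)$, so $N\le\|\nu\|_0$. If one of these coordinates were active in a first solution, it would contribute $cr^2$ to (13), whose right side is $o(r^2)$. ∎

## Appendix C. Proof of the general gap theorem

**A lower bound on $A_{m_+}$.** Let $x\in\mathbb R^{m_-}$ and $\alpha:=d/m_-$. Let $\epsilon_i:=\operatorname{sign}(x_i-\bar x)$, with mean $\bar\epsilon$. The numbers

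$$\theta_i:=(1-\alpha)\Big(1+\frac\alpha2(\epsilon_i-\bar\epsilon)\Big)$$

lie in $[0,1]$ and sum to $m_+$. Using them in the definition of $A_{m_+}$ gives

$$A_{m_+}(x)\ge\frac\alpha2\cdot\frac1{m_-}\sum_i|x_i-\bar x|. \tag{16}$$

**Uniform deviations.** Let $T:=\{u:\|u\|_2=1,\ \|u\|_1\le\sqrt s\}$. This set lies in twice the convex hull of the $s$-sparse unit vectors (Plan and Vershynin, 2013, Lemma 3.1). Taking a $\frac12$-net on each support gives a set $\mathcal N$ of at most $(5en/s)^s$ unit vectors with $\sup_T|Y^Tu|\le4\max_{\mathcal N}|Y^Tu|$ for every $Y$.

If $Y$ is an average of $p$ of the $\zeta_i$, with or without independent random signs, then for $\gamma>0$,

$$\mathbb E\exp\Big(\gamma\sup_T|Y^Tu|\Big)\le2(5en/s)^s\,e^{8\gamma^2B^2/p}.$$

Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of two in $\gamma$. The same bound, with $4\gamma$ in place of $\gamma$ on the right and $p=m_-$, therefore holds for

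$$V:=\sup_{u\in T}\Big|\frac1{m_-}\sum_{y_i=-1}\big(|\zeta_i^Tu|-\mathbb E|\zeta_i^Tu|\big)\Big|.$$

Hölder's inequality and the bounded fourth moments give $\mathbb E|\zeta_i^Tu|\ge c_0$ for unit $u$, where $c_0>0$ depends only on $B$. Put $\eta:=c_0d/(16m)$. By Chernoff's bound, the three quantities $V$, $\sup_T|\bar\zeta_+^Tu|$ and $\sup_T|\bar\zeta_-^Tu|$ are all at most $\eta$, except with probability

$$6(5en/s)^s\exp(-c_1m_+\eta^2/B^2),$$

where $c_1$ is absolute. For $c$ small enough, this is at most the stated failure probability, and $\|\mu_+-\mu_-\|_2\le\eta$.

**Conclusion.** On this event, every $u\in T$ satisfies $(\bar z_+-\bar z_-)^Tu\le3\eta$. By (16),

$$A_{m_+}(Z_-u)\ge\frac d{2m}(c_0-2\eta)\ge7\eta .$$

Thus $\sigma J_{m_+}(u)\le-4\eta<0$, and homogeneity finishes the proof. ∎

## Appendix D. Proof of the saturation theorem

Put $D:=\log(n/m)\to\infty$. The estimates below hold with high probability, uniformly over all solutions $w$ and their dual optimal points $\theta\in\Theta_t$.

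**An upper bound on $\Lambda$.** Apply the general gap theorem with $s=\lfloor c'm/D\rfloor$, for a small constant $c'$. Every solution has $J_{m_+}(w)\ge J_t(w)>0$, and hence $\|w\|_2\le\|w\|_1/\sqrt s$.

Write $h=\nu+g$, and let $g'$ be $g$ soft-thresholded at $\sqrt{2D}$. Then $\mathbb E\|g'\|_2^2=O(ne^{-D}D^{-3/2})=o(m)$, and $\|\nu\|_2=o(\sqrt m)$. Since $R_t\ge0$, (3) gives

$$\Lambda\le\frac{h^Tw}{\|w\|_1}\le\sqrt{2D}+\frac{\|\nu\|_2+\|g'\|_2}{\sqrt s}=(1+o(1))\sqrt{2D}. \tag{17}$$

**A lower bound on $\|X^T\theta\|_\infty$.** This step is the standard estimate of the inradius of a Gaussian polytope. We have $X^T\theta=t(\mu_+-\mu_-)+G\theta$, with $G$ an $n\times m$ standard Gaussian matrix. Let $f(x)$ be the average of the $m$ largest values of $|x_k|$. It is a norm, with $f(x)\le\min(\|x\|_\infty,\|x\|_2/\sqrt m)$ and $\mathbb Ef(g)\ge a(m,n)\sim\sqrt{2D}$.

Apply (6) on the unit sphere of $\mathbb R^m$ with $\eta=\sqrt m$. This gives $f(G\theta)\ge(\mathbb Ef(g)-C)\|\theta\|_2$ for all $\theta$. Since $t\le\sqrt m\|\theta\|_2$, we also have $f(t(\mu_+-\mu_-))=o(\|\theta\|_2)$. Hence

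$$t\sigma\Lambda\ge\|X^T\theta\|_\infty\ge(1-o(1))\sqrt{2D}\,\|\theta\|_2. \tag{18}$$

**Counting points on the margin.** By (17) and (18), $\|\theta\|_2\le(1+o(1))t\sigma$. Let $\theta^\circ$ have entries $t/m_\pm$ on the two classes. It has norm $t\sigma$ and is orthogonal to $\theta-\theta^\circ$. Therefore

$$\|\theta-\theta^\circ\|_2^2=o(t^2/m).$$

A majority index with $\theta_i\in\{0,1\}$ contributes at least $\min(t,d)^2/m_-^2\ge ct^2/m^2$ to this sum. So there are only $o(m)$ such indices. By complementary slackness, the other $m_--o(m)$ majority points satisfy $z_i^Tw+v=-1$.

Almost surely, for every nonempty set $S$ of coordinates, no $|S|+1$ of the restricted points $(z_i)_S$ lie on an affine hyperplane of $\mathbb R^S$. Taking $S$ to be the support of $w$ gives $\|w\|_0\ge m_--o(m)$. Together with (11), this proves the theorem. ∎
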